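\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Ch}{\mathcal C}
\newcommand{\gsl}{g_{\mathrm{sl}}}
\newcommand{\gsym}{g_{\mathrm{sym}}}
\newcommand{\eps}{\varepsilon}

\title{Symmetry breaking and sharp asymptotics for the largest\\
Cheeger constant with given volume and large diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

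\maketitle

\begin{abstract}
Let $g(d)$ be the largest Cheeger constant of a convex body of $\R^m$, $m\ge2$, with volume $1$ and diameter $d$. Fattah proved that $g(d)\le C_md^{m-1}$ and that this exponent is sharp. For every fixed $m$, we determine the first five terms of the expansion of $g$ as $d\to+\infty$. The first four are those of the symmetric slice of a ball, but the fifth is not: $g(d)$ exceeds the Cheeger constant of the slice by an amount asymptotic to an explicit multiple of $d^{-3m-1}$. For large $d$, the maximizers have two almost flat faces that form a small nonzero angle, whose leading term we compute. They are neither centrally symmetric nor, if $m\ge3$, bodies of revolution. We also show that no slice other than the ball is a maximizer.
\end{abstract}

\section{Introduction and main results}

Let $m\ge2$, and let $K\subset\R^m$ be a convex body. Its Cheeger constant is
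\[
h(K):=\inf\left\{\frac{P(E)}{|E|}:\ E\subset K,\ |E|>0\right\},
\]
where $P$ is the perimeter and $|\cdot|$ the volume. A minimizer $E$ is a Cheeger set of $K$. In the plane it can be constructed by the method of Kawohl and Lachand-Robert \cite{KLR}. In higher dimensions, descriptions are available only for special bodies, such as the bodies of revolution treated by Bobkov and Parini \cite{BP}.

Let $D(K)$ be the diameter of $K$, let $\mathcal K_1^m$ be the class of convex bodies of volume $1$, and let $d_0$ be the diameter of the ball of volume $1$. Fattah \cite{Fattah} proved that the Blaschke--Santal\'o diagram $\{(D(K),h(K)):K\in\mathcal K_1^m\}$ fills the region between two continuous graphs. The upper one is the graph of
\[
g(d):=\max\bigl\{h(K):\ K\in\mathcal K_1^m,\ D(K)=d\bigr\},\qquad d\ge d_0 .
\]
He also obtained the estimate
\begin{equation}\label{eq:fattah}
g(d)\le 2^{1-m}m\,\omega_m\,d^{m-1},
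\end{equation}
where $\omega_k$ is the volume of the unit ball of $\R^k$, and used flat cylinders to show that the exponent cannot be lowered. The planar diagram had been considered by Ftouhi, Masiello and Paoli \cite{FMP}, who list it among those for which they could not identify any part of the boundary.

In this paper we ask how far \eqref{eq:fattah} can be improved for large $d$. There is a natural candidate for the maximizer: the \emph{symmetric slice}, that is, the intersection of a ball with a concentric slab. Slices solve several neighboring problems. They maximize the volume for given diameter and minimal width in every dimension \cite{HSS}. In the plane, if the diameter and the inradius are given and their ratio is large, they maximize the area \cite{DHP} and minimize the Cheeger constant \cite{FMP}. We denote by $\gsl(d)$ the Cheeger constant of the slice of volume $1$ and diameter $d$. Our first result shows that this candidate is not optimal, and measures by how much.

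\begin{theorem}[The upper boundary of the diagram]\label{thm:main}
Let $m\ge2$ be fixed.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For every $d>d_0$, we have $g(d)>\gsl(d)$.
\item We have
\[
\lim_{d\to+\infty}d^{3m+1}\bigl(g(d)-\gsl(d)\bigr)
=\frac{\pi^2}{16}\left(\frac{2^{m-1}}{\omega_{m-1}}\right)^{3}.
\]
\item As $d\to+\infty$,
\[
g(d)=2^{2-m}\omega_{m-1}\,d^{m-1}+\frac{(m-1)\pi}{2d}
+\frac{c_2}{d^{m+1}}+\frac{c_3}{d^{2m+1}}+\frac{c_4}{d^{3m+1}}+o\bigl(d^{-3m-1}\bigr),
\]
where $c_2,c_3,c_4$ depend only on $m$ and are obtained by expanding the explicit formula \eqref{eq:expansion}.
\end{enumerate}
\end{theorem}

The gain in (ii) comes from a loss of symmetry, which our second result describes. We write the points of $\R^m$ as $(x,y)\in\R^{m-1}\times\R$. A body of revolution is a body invariant under all the isometries that fix some given line pointwise.

\begin{theorem}[The maximizers of large diameter]\label{thm:shape}
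Let $m\ge2$ be fixed.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $d_j\to+\infty$, let $K_j$ be a maximizer for $g(d_j)$ rescaled to have diameter $2$, and set $\rho_j:=1/h(K_j)$. After rigid motions, $K_j$ converges to the disk $\{|x|\le1,\ y=0\}$ in the Hausdorff metric, and $K_j=\{-u_j^-(x)\le y\le u_j^+(x)\}$ with
\[
u_j^\pm(x)=\rho_j+\frac\pi4\,(m-1+x_1)\,\rho_j^2+o(\rho_j^2),
\]
locally uniformly in $\{|x|<1\}$.
\item Let $\gsym(d)$ be the supremum of $h$ over the bodies of $\mathcal K_1^m$ of diameter $d$ that are centrally symmetric or, if $m\ge3$, bodies of revolution. Then
\[
\gsym(d)=\gsl(d)+o\bigl(d^{-3m-1}\bigr)\qquad\text{as }d\to+\infty .
\]
In particular, for $d$ large enough, none of these bodies is a maximizer for $g(d)$.
\end{enumerate}
\end{theorem}

Thus the maximizers are asymptotically wedges with opening angle $\frac\pi2\rho_j^2$. We do not determine them exactly, and we do not estimate the diameter from which the symmetry is lost.

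Let us explain the mechanism. The Cheeger set of a slice of the unit ball with $h=1/\rho$ touches the sphere along an equatorial band, of half-width about $\frac\pi4\rho^2$ when $\rho$ is small. The two faces of the slice can be rotated towards each other until this band pinches, with no effect on the volume, the diameter or the Cheeger constant. After the rotation, some points of the rim have lost their antipodes, so that volume can be added outside the Cheeger set. Most of the work consists in proving that no convex body does better at this order.

For the Cheeger constant of thin domains, the earlier expansions closest to ours concern prescribed shapes: see \cite{LP} for two terms in the case of planar strips, and \cite[Remark~2.4]{PS} for the leading term in the case of flat cylinders. Our description of the Cheeger set of a slice by nodoids follows the treatment of cylinders in \cite{BP}. The modification of the rim is an odd perturbation of the support function, the usual way to produce bodies of constant width. A related planar device, pairs of opposite arcs with a common center, appears in the smoothed nonagons of \cite{DHP}.

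Section~\ref{sec:prelim} contains the notation and the study of slices. In Section~\ref{sec:lower}, we construct the wedges and prove Theorem~\ref{thm:main}(i). The matching estimate for arbitrary convex bodies is proved in Section~\ref{sec:upper}, and the proofs of both theorems are completed in Section~\ref{sec:end}.

%========================================================
\section{Notation and preliminary lemmas}\label{sec:prelim}
%========================================================

\subsection{Convex bodies and Cheeger sets}

We set $n:=m-1$. We denote by $B$ and $B^n$ the closed unit balls of $\R^m$ and $\R^n$, and by $\Sp^n$ and $\Sp^{n-1}$ their boundaries. The sphere $\Sp^0$ carries the counting measure. For $0<p<1$, let $S_p:=B\cap\{|y|\le p\}$. Given $\rho>0$, we define
\[
\Phi(E):=|E|-\rho P(E).
\]
Then $h(K)\ge1/\rho$ if and only if $\Phi(E)\le0$ for all $E\subset K$. The perimeter is monotone on convex sets, so
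\begin{equation}\label{eq:cut}
\Phi(E\cap K)\ge\Phi(E)-|E\setminus K|\qquad\text{if $E$ and $K$ are convex.}
\end{equation}

Asymptotic notation refers to $\rho\to0$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $m$. In statements that hold locally uniformly, they also depend on the compact set.

We refer to \cite{Schneider} for the classical facts of convex geometry. In particular, a convex body $A\subset\R^n$ with $D(A)\le2$ satisfies $|A|\le\omega_n$, with equality only for balls, and $P(A)\le n\omega_n$. We also use the following three results.
\begin{enumerate}[label=\textnormal{(R\arabic*)}]
\item\label{R1} A convex body has a unique Cheeger set, and this set is convex \cite{AC}.
\item\label{R2} Let $E$ be a convex body of class $C^{1,1}$, and let $H$ be the sum of its principal curvatures. If $H\le P(E)/|E|$ almost everywhere, then $h(E)=P(E)/|E|$ \cite{ACC}.
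\item\label{R3} For $n\ge2$, there is $c>0$ with the following property \cite{Fuglede}. If $A\subset\R^n$ has volume $\omega_n$, centroid $0$ and radial function $1+\eta$ with $\|\eta\|_{W^{1,\infty}}\le c$, then $P(A)-n\omega_n\ge c\|\eta\|_{H^1(\Sp^{n-1})}^2$.
\end{enumerate}

The next lemma allows us to dispose of an excess of volume.

\begin{lemma}\label{lem:contract}
Let $K$ be a convex body of diameter $2$ containing $\pm e_1$, and let $0<V<|K|$. There is a convex body $\widetilde K$ with $|\widetilde K|=V$, $D(\widetilde K)=2$ and $h(\widetilde K)>h(K)$.
\end{lemma}

\begin{proof}
Let $\lambda:=V/|K|$, $L(x,y):=(x,\lambda y)$ and $\widetilde K:=LK$. The volume and the diameter are as required. Write the Cheeger set of $\widetilde K$ as $LE$ with $E\subset K$, and let $\nu=(\nu',\nu_m)$ be the outer unit normal of $E$. Then
\[
h(\widetilde K)=\frac1{|E|}\int_{\partial E}\sqrt{|\nu'|^2+\lambda^{-2}\nu_m^2}>\frac{P(E)}{|E|}\ge h(K).\qedhere
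\]
\end{proof}

\subsection{The Cheeger sets of slices and of tilted slices}

Fix $0<\rho<1/m$. For $w\in[0,1)$, set $r_1:=\sqrt{1-w^2}$ and $r_0:=(1-n\rho)^{1/n}r_1$. Define a continuous function $\gamma:[0,1]\to[0,\pi/2]$ and a profile $\zeta$ by
\[
\sin\gamma(r):=
\begin{cases}
0,&0\le r\le r_0,\\[1mm]
\dfrac{r^n-r_0^n}{n\rho\,r^{n-1}},&r_0\le r\le r_1,\\[3mm]
r,&r_1\le r\le1,
\end{cases}
\qquad\qquad \zeta(r):=\int_r^1\tan\gamma .
\]
We have $\sin\gamma\le r$. On $(r_0,r_1)$, the graph of $\zeta$ has curvature
\begin{equation}\label{eq:kappa}
\kappa=(\sin\gamma)'=\frac1\rho-(n-1)\frac{\sin\gamma}r\in\Bigl[\frac1\rho-(n-1),\frac1\rho\Bigr].
\end{equation}
Therefore
\[
\Ch:=\{(x,y):\ |x|\le1,\ |y|\le\zeta(|x|)\}
\]
is a convex body of class $C^{1,1}$. It is contained in $S_p$, where $p:=\zeta(0)\in(w,1)$. Its boundary consists of two flat disks, two pieces of nodoids, and the band $\Sigma:=\Sp^n\cap\{|y|\le w\}$. On these parts, $H=r^{1-n}(r^{n-1}\sin\gamma)'$ equals $0$, $1/\rho$ and $n$, respectively.

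The tangential divergence theorem, applied to the fields $(x,0)$ and $(0,y)$, gives
\begin{align}
n\Phi(\Ch)&=\int_{\partial\Ch}\bigl[(1-\rho H)\,x\cdot\nu'-\rho|\nu'|^2\bigr]
=(1-m\rho)\int_\Sigma|x|^2-\rho\int_{\text{nodoids}}\sin^2\gamma,\label{eq:hor}\\
\Phi(\Ch)&=\int_{\partial\Ch}\bigl[(1-\rho H)\,y\,\nu_m-\rho\,\nu_m^2\bigr]\notag\\
&=2\omega_nr_0^n(p-\rho)-2n\omega_n\rho\int_{r_0}^{r_1}r^{n-1}\cos\gamma\,dr+(1-m\rho)\int_\Sigma y^2.\label{eq:ver}
\end{align}
The right-hand side of \eqref{eq:hor} is continuous in $w$, negative at $w=0$, and positive near $w=1$. \emph{From now on, $w=w(\rho)\in(0,1)$ is chosen so that $\Phi(\Ch)=0$}, and $r_0$, $r_1$, $\zeta$, $\Ch$ and $p=p(\rho)$ refer to this choice.

For $0\le\beta<\arcsin w$, let $\nu_\pm:=-\sin\beta\,e_1\pm\cos\beta\,e_m$ and
\begin{gather*}
\Lambda_\beta:=\{z\in\R^m:\ z\cdot\nu_+\le p,\ z\cdot\nu_-\le p\},\qquad
\Gamma_\beta:=\{\nu\in\Sp^n:\ \nu\cdot\nu_+\le w,\ \nu\cdot\nu_-\le w\},\\
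Q_\beta:=\{z\in\Lambda_\beta:\ z\cdot\nu\le1\text{ for every }\nu\in\Gamma_\beta\}.
\end{gather*}
Since $\sin\beta<w$, the two caps $B\cap\{z\cdot\nu_\pm\ge w\}$ are disjoint. In particular,
\begin{equation}\label{eq:tilted}
|B\cap\Lambda_\beta|=|S_p|,\qquad \pm e_1\in B\cap\Lambda_\beta\subset Q_\beta .
\end{equation}

\begin{lemma}\label{lem:calibration}
Every convex body $K\subset Q_\beta$ satisfies $h(K)\ge1/\rho$.
\end{lemma}

\begin{proof}
Let $\Ch_\beta$ be obtained from $B$ by replacing each of the two caps with a rotated copy of $\Ch\cap\{y\ge w\}$. This body is convex, being the intersection of two rotated copies of $\Ch\cup(B\cap\{y\le0\})$. It is of class $C^{1,1}$, has the same volume and perimeter as $\Ch$, and satisfies $H\le1/\rho$. By \ref{R2}, $\Phi\le0$ on all its subsets.

Let $z\in Q_\beta\setminus\Ch_\beta$. By the definition of $Q_\beta$, the point of $\Ch_\beta$ nearest to $z$ lies neither on a flat disk nor on the spherical part $\Gamma_\beta$. It therefore lies on one of the two nodoids. This splits $Q_\beta\setminus\Ch_\beta$ into two sets $U_\pm$ with disjoint closures.

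On $U_+$, use coordinates in which $\nu_+=e_m$. A point $(x,y)\in U_+$ satisfies $|x|>r_0$ and $y>w$. Since $(r_1x/|x|,w)\in\Gamma_\beta$, it also satisfies $r_1|x|+wy\le1$, whence $|x|<r_1$. Thus the unit field
\[
\Bigl(\sin\gamma(|x|)\frac x{|x|},\ \cos\gamma(|x|)\Bigr)
\]
has divergence $1/\rho$ in $U_+$, and it is the outer normal of $\Ch_\beta$ on the nodoid. We define a field on $U_-$ in the same way. For every convex body $E\subset Q_\beta$, the divergence theorem in $E\setminus\Ch_\beta$ yields
\[
\frac{|E\setminus\Ch_\beta|}\rho\le\mathcal H^n(\partial E\setminus\Ch_\beta)-\mathcal H^n(\partial\Ch_\beta\cap\operatorname{int}E)\le P(E)-P(E\cap\Ch_\beta).
\]
Hence $\Phi(E)\le\Phi(E\cap\Ch_\beta)\le0$. By \ref{R1}, we may take for $E$ the Cheeger set of $K$.
\end{proof}

\begin{corollary}\label{cor:slices}
The map $\rho\mapsto p(\rho)$ is an increasing bijection from $(0,1/m)$ onto $(0,1)$, and $h(S_{p(\rho)})=1/\rho$.
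\end{corollary}

\begin{proof}
Since $\Ch\subset S_p\subset Q_0$ and $\Phi(\Ch)=0$, we have $h(S_p)=1/\rho$, with Cheeger set $\Ch$. The map is increasing because $h$ is monotone under inclusion.

Let $p'\in(0,1)$. The isoperimetric inequality gives $\rho:=1/h(S_{p'})<1/m$. The slices $S_{p'}$ and $S_{p(\rho)}$ are nested and have the same Cheeger constant, so by \ref{R1} both have Cheeger set $\Ch$. Thus $p'\ge p(\rho)$. If $p'>p(\rho)$, a small outward bump on a flat disk of $\Ch$ would give a subset of $S_{p'}$ with $\Phi>0$. Hence $p'=p(\rho)$.
\end{proof}

\subsection{Estimates for thin slices}

We set $V(\rho):=|S_{p(\rho)}|$, and we introduce the explicit functions
\begin{equation}\label{eq:p0}
\begin{aligned}
p_0(\rho)&:=\rho+\frac{n\rho^2}{1-n\rho}\int_0^1\sqrt{1-s^2\bigl(1-n\rho(1-s)\bigr)^{2/n-2}}\;ds,\\
V_0(\rho)&:=2\omega_n\int_0^{p_0(\rho)}(1-t^2)^{n/2}\,dt .
\end{aligned}
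\end{equation}

\begin{lemma}\label{lem:thin}
The function $V_0$ is analytic near $0$, and $V=V_0+O(\rho^6)$. Moreover,
\begin{equation}\label{eq:wp}
w=\frac\pi4\rho^2+O(\rho^3),\qquad p=\rho+\frac{n\pi}4\rho^2+O(\rho^3),\qquad V=2\omega_n\rho+\frac\pi2n\omega_n\rho^2+O(\rho^3),
\end{equation}
and $r_0=1-\rho+O(\rho^2)$. For $r\in[r_0,r_1]$ and $t:=\zeta(r)-w$, we have
\begin{equation}\label{eq:profile}
r_1-r\asymp t\Bigl(w+\frac t\rho\Bigr),\qquad p-\zeta(r)\ge\frac{(r-r_0)^2}{4\rho}.
\end{equation}
Consequently,
\begin{equation}\label{eq:zeta}
\zeta(r)\le C\bigl(\rho^2+\sqrt{\rho(1-r)}\bigr)\qquad\text{for every }r\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
The meridian of a nodoid has length element $d\gamma/\kappa$, with $0\le\gamma\le\arccos w$. By \eqref{eq:kappa}, the nodoids have area $O(\rho)$. Since $\Phi(\Ch)=0$, identity \eqref{eq:hor} gives $w=O(\rho^2)$, and hence the expansion of $r_0$. The same identity then reads
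\[
2n\omega_n\,w\,(1+O(\rho))=2n\omega_n\rho^2\Bigl(\int_0^{\pi/2}\sin^2\gamma\,d\gamma+O(\rho)\Bigr).
\]
Furthermore,
\[
p-w=\int_0^{\arccos w}\frac{\sin\gamma}\kappa\,d\gamma=\rho+(n-1)\frac\pi4\rho^2+O(\rho^3),
\]
and $|S_p|=2\omega_np+O(p^3)$. This proves \eqref{eq:wp}.

In \eqref{eq:ver}, the last term is $O(w^3)=O(\rho^6)$. Substitute $r^n=r_1^n(1-n\rho(1-s))$ in the middle term. Then $\sin\gamma=r_1b$ with $b:=s(1-n\rho(1-s))^{1/n-1}$, and we obtain
\[
p=\rho+\frac{n\rho^2}{1-n\rho}\int_0^1\sqrt{1-r_1^2b^2}\,ds+O(\rho^6).
\]
The function $(1-b^2)/(1-s)$ is analytic in $(\rho,s)$ near $\{0\}\times[0,1]$, and equals $1+s$ at $\rho=0$. So $p_0$ is analytic near $0$, and replacing $r_1$ by $1$ changes the integrand by at most $Cw^2/\sqrt{1-s}$. Therefore $p=p_0+O(\rho^6)$, which gives the statement on $V$.

Finally, $\kappa\asymp1/\rho$ gives $t\asymp\rho(\cos\gamma-w)$ and $r_1-r\asymp\rho(r_1-\sin\gamma)\asymp\rho(\cos^2\gamma-w^2)$. This is the first part of \eqref{eq:profile}. The second part follows from $\tan\gamma\ge\sin\gamma\ge(r-r_0)/(2\rho)$.
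\end{proof}

%========================================================
\section{Lower bounds: the construction of wedges}\label{sec:lower}
%========================================================

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(i)}]
After scaling, we have to find, for every slice $S_p$ with $0<p<1$, a convex body with the same volume and diameter and a larger Cheeger constant. By Corollary~\ref{cor:slices}, $p=p(\rho)$ with $\rho=1/h(S_p)$.

Let $t:=\arcsin p$ and $\xi:=\cos t\,e_1+\sin t\,e_m$. If $\beta>0$ is small enough, then
\[
w<\xi\cdot\nu_+=\sin(t-\beta)<p,\qquad -\xi\cdot\nu_-=\sin(t+\beta)>p .
\]
So $\xi$ is interior to $\Lambda_\beta$ and does not belong to the compact set $\Gamma_\beta$. It is therefore interior to $Q_\beta$. Also $-\xi\notin\Lambda_\beta$, so the largest distance from $\xi$ to a point of $B\cap\Lambda_\beta$ is less than $2$.

Hence, for small $\eps>0$, the convex hull $K$ of $B\cap\Lambda_\beta$ and $(1+\eps)\xi$ lies in $Q_\beta$ and has diameter $2$. By \eqref{eq:tilted} and Lemma~\ref{lem:calibration}, $|K|>|S_p|$ and $h(K)\ge h(S_p)$. We conclude by Lemma~\ref{lem:contract}.
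\end{proof}

For thin slices, we take $\beta$ almost as large as allowed and modify the whole rim.

\begin{proposition}\label{prop:lower}
For every small $\rho>0$, there is a convex body $K$ containing $\pm e_1$ such that
\[
D(K)=2,\qquad h(K)\ge\frac1\rho,\qquad |K|\ge V(\rho)+\frac{\pi^2}{16}\,\omega_n\rho^5-C\rho^6 .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. The body.}
Take $\sin\beta=(1-\rho)w$. Then $\Lambda_\beta=\{|y|\le a+\alpha x_1\}$, where $a:=p/\cos\beta=\rho+O(\rho^2)$ and $\alpha:=\tan\beta=\frac\pi4\rho^2+O(\rho^3)$. Define
\[
\phi(\nu):=\alpha\,\nu_1\,(|\nu_m|-3w)_+,\qquad
W:=\{z:\ z\cdot\nu\le1+\phi(\nu)\text{ for every }\nu\in\Sp^n\},\qquad K:=W\cap\Lambda_\beta .
\]
Since $\phi$ is odd, all the widths of $W$ are at most $2$. We have $1-|\nu_1|\ge\nu_m^2/2\ge\alpha(|\nu_m|-3w)_+$, because $\alpha\le6w$. Hence $\pm e_1\in K$ and $D(K)=2$. Every $\nu\in\Gamma_\beta$ satisfies $|\nu_m|\cos\beta\le2w$, and so $\phi(\nu)=0$. Thus $K\subset Q_\beta$, and $h(K)\ge1/\rho$ by Lemma~\ref{lem:calibration}.

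\medskip
\textbf{Step 2. The radial function of $W$.}
Let $\xi\in\Sp^n$ with $|\xi_m|\le2\rho$, and set
\[
\chi(\xi):=\phi(\xi)-\tfrac12\alpha^2\xi_1^2-3\rho\alpha^2=O(\rho^3).
\]
For $\nu\in\Sp^n$ and $t:=|\nu-\xi|$, we have $|\phi(\nu)-\phi(\xi)|\le\alpha t(|\xi_1|+2\rho+t)$ and $\xi\cdot\nu=1-t^2/2$. Therefore
\begin{align*}
(1+\chi)\,\xi\cdot\nu-1-\phi(\nu)
&\le\chi-\phi(\xi)+\alpha t(|\xi_1|+2\rho)-(1+\chi-2\alpha)\frac{t^2}2\\
&\le\chi-\phi(\xi)+\frac{\alpha^2(|\xi_1|+2\rho)^2}{2(1+\chi-2\alpha)}\le0 .
\end{align*}
This shows that $(1+\chi(\xi))\xi\in W$.

\medskip
\textbf{Step 3. The volume.}
We compare $K$ with $B\cap\Lambda_\beta$ in polar coordinates. A ray with direction $\xi$ such that $|\xi_m|>2\rho$ leaves $\Lambda_\beta$ before it leaves $B$ or $W$, and does not contribute to the difference. The rays that leave $\Lambda_\beta$ at a distance $1+O(\rho^3)$ from the origin satisfy $|\xi_m|-\alpha\xi_1=a+O(\rho^4)$, so their directions form a set of measure $O(\rho^4)$. By Step~2 and \eqref{eq:tilted},
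\[
|K|-V(\rho)\ge\int_{\Sp^n\cap\Lambda_\beta}\chi-C\rho^7 .
\]
Write $\xi=(\sqrt{1-y^2}\,\theta,y)$ with $\theta\in\Sp^{n-1}$. The domain of integration is given by $|y|\le a+\alpha\theta_1+O(\rho^4)$, and the area element is $(1+O(\rho^2))\,dy\,d\theta$. Since $\int\theta_1\,d\theta=0$ and $\int\theta_1^2\,d\theta=\omega_n$, we get
\begin{align*}
\int_{\Sp^n\cap\Lambda_\beta}\phi&=\int_{\Sp^{n-1}}\alpha\theta_1(a-3w+\alpha\theta_1)^2\,d\theta+O(\rho^6)=2\omega_n\rho\alpha^2+O(\rho^6),\\
\int_{\Sp^n\cap\Lambda_\beta}\tfrac12\alpha^2\xi_1^2&=\omega_n\rho\alpha^2+O(\rho^6).
\end{align*}
Hence $|K|-V(\rho)\ge\omega_n\rho\alpha^2-C\rho^6$, as claimed.
\end{proof}

%========================================================
\section{The upper bound for arbitrary convex bodies}\label{sec:upper}
%========================================================

Throughout this section, we consider a sequence $\rho=\rho_j\to0$ and convex bodies $K=K_j$ with
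\begin{equation}\label{eq:hyp}
D(K)\le2,\qquad h(K)\ge1/\rho,\qquad |K|\ge V(\rho).
\end{equation}
We omit the index $j$, which is always taken large enough. We write
\[
K=\{(x,y):\ x\in A,\ -u^-(x)\le y\le u^+(x)\},
\]
where $A$ is the projection of $K$ and the functions $u^\pm$ are concave. ``Locally uniformly'' refers to compact subsets of $\{|x|<1\}$.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:hyp}. After rigid motions, $K\to B^n\times\{0\}$, and there are $a\in\R$ and $\alpha\in\R^n$ such that
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $a=p+O(\rho^4)$ and $|\alpha|\le\frac\pi4\rho^2+o(\rho^2)$;
\item $u^\pm(x)=a+\alpha\cdot x+O(\rho^4)$ locally uniformly;
\item $|K|\le V(\rho)+\omega_n\rho|\alpha|^2+o(\rho^5)$.
\end{enumerate}
\end{proposition}

We first place $K$ in a wedge and enlarge it there to a maximal body $K'$ of diameter at most $2$. We then estimate the volume of $K'$ and build a test set adapted to $K'$. Finally, we show that the passage from $K'$ to $K$ loses more volume than the resulting increase of $h$ can compensate.

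\subsection{Enclosing the body in a wedge}

\begin{lemma}\label{lem:wedge}
After rigid motions, $K\to B^n\times\{0\}$ and $K\subset\Lambda:=\{|y|\le\ell(x)\}$, where the function $\ell(x)=a+\alpha\cdot x$ satisfies $a=\rho+O(\rho^2)$, $\alpha=O(\rho^2)$ and
\begin{equation}\label{eq:maxtilt}
a-|\alpha|\ge p-w-o(\rho^2).
\end{equation}
The nonnegative convex functions $q^\pm:=\ell-u^\pm$ vanish at some points $x^\pm=o(1)$, and are $O(\rho^2)$ locally uniformly.
\end{lemma}

\begin{proof}
\textbf{Step 1. The thickness.}
Since $h(K)\ge1/\rho$, the inradius of $K$ is at most $m\rho$. The minimal width is at most a constant times the inradius, so we may assume that $K\subset\{|y|\le C\rho\}$. Let $u:=(u^++u^-)/2$ and $v:=(u-\rho)/\rho^2$.

The set $F:=\{v\ge0\}$ is convex, and $K\cap(F\times\R)$ has perimeter at most $2|F|+C\rho$. As $\Phi\le0$ on this set, we get $\int_Av_+\le C$. On the other hand, \eqref{eq:hyp} and \eqref{eq:wp} give
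\begin{equation}\label{eq:intv}
\int_Av=\frac{|K|-2\rho|A|}{2\rho^2}\ge\frac{\omega_n-|A|}\rho+\frac\pi4n\omega_n-C\rho .
\end{equation}
Since $D(A)\le2$, it follows that $|A|\to\omega_n$. By Blaschke's theorem and the equality case of the isodiametric inequality, $A\to B^n$ after translations. The concave functions $v$ are bounded in $L^1(A)$. They are therefore locally uniformly bounded and Lipschitz, and uniformly bounded from above on $A$.

\medskip
\textbf{Step 2. The wedge.}
Choose supporting hyperplanes $\pm y=u^\pm(0)+b^\pm\cdot x$ at the points $z^\pm:=(0,\pm u^\pm(0))$. We have $b^\pm=O(\rho)$. Moreover $b^++b^-=O(\rho^2)$, because this vector is a supergradient of $2u$ at $0$.

Take the difference of the two outer unit normals as the new vertical direction. After this rotation, of angle $O(\rho)$, and a vertical translation of size $O(\rho)$, the hyperplanes are $\pm y=\ell(x)$ with $\alpha=O(\rho^2)$. The points $z^\pm$ now project to points $x^\pm=o(1)$, and
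\[
\ell(x^+)+\ell(x^-)=|z^+-z^-|\,(1+O(\rho^2))=2\rho+O(\rho^2).
\]
Thus $a=\rho+O(\rho^2)$. We still have $K\subset\{|y|\le C\rho\}$ and $A\to B^n$, so Step~1 holds in the new coordinates. In particular, $q^++q^-=2(\ell-u)=O(\rho^2)$ locally uniformly. It follows that $u^\pm-\rho$ and $\nabla u^\pm$ are $O(\rho^2)$ locally uniformly.

\medskip
\textbf{Step 3. Proof of \eqref{eq:maxtilt}.}
It suffices to argue along a subsequence for which $v\to v_\infty$ locally uniformly and $(\ell-\rho)/\rho^2\to\ell_\infty$. Then $\ell_\infty\ge v_\infty$. By \eqref{eq:intv} and Fatou's lemma, $\int_{B^n}v_\infty\ge\frac\pi4P(B^n)$.

Fix a convex body $F\subset\operatorname{int}B^n$. Let $G\subset K$ be the image of $(F\times\{0\})+\rho B$ under the map given by $(x,y)\mapsto(x,y\,u^\pm(x)/\rho)$ for $\pm y\ge0$. This map has differential $\mathrm{Id}+O(\rho)$, and sends the two flat faces to graphs of slope $O(\rho^2)$. Steiner's formula gives
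\[
|G|=2\int_Fu+\frac\pi2\rho^2P(F)+O(\rho^3),\qquad P(G)=2|F|+\pi\rho P(F)+O(\rho^2).
\]
From $\Phi(G)\le0$ we obtain $\int_Fv_\infty\le\frac\pi4P(F)$. Consequently,
\[
\int_{B^n\setminus F}\ell_\infty\ge\frac\pi4\bigl(P(B^n)-P(F)\bigr).
\]
Take $F$ with radial function $1-t\varphi$, where $\varphi>0$ is smooth, and let $t\to0^+$. We find $\int\ell_\infty\varphi\ge\frac\pi4(n-1)\int\varphi$, the integrals being over $\Sp^{n-1}$. Hence $\ell_\infty\ge\frac\pi4(n-1)$ on $\Sp^{n-1}$. By \eqref{eq:wp}, this is \eqref{eq:maxtilt}.
\end{proof}

\subsection{A maximal body in the wedge and its volume}

Among the convex bodies of diameter at most $2$ that contain $K$ and are contained in $\Lambda$, let $K'$ have the largest volume. By maximality,
\[
K'=\Lambda\cap W,\qquad\text{where }W:=\bigcap_{z\in K'}(z+2B).
\]
The diameter bound gives $K'\to B^n\times\{0\}$. The set $A_0:=\{x:(x,0)\in W\}$ is a section of $K'$. Hence $D(A_0)\le2$, and $A_0\to B^n$ by Lemma~\ref{lem:wedge}. We translate horizontally by $o(1)$ so that \emph{the centroid of $A_0$ is the origin}. This changes $a$ by $o(\rho^2)$, and Lemma~\ref{lem:wedge} remains true.

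For $|y|\le2\rho$, the section of $W$ at height $y$ has radial function
\[
R(\theta,y)=\min_{(x',y')\in K'}\Bigl(x'\cdot\theta+\sqrt{4-(y-y')^2-|x'|^2+(x'\cdot\theta)^2}\Bigr).
\]
Here $|x'|\le1+o(1)$ and $|y'|\le2\rho$. Therefore
\begin{equation}\label{eq:lip}
y\mapsto R(\theta,y)\ \text{ is concave and $3\rho$-Lipschitz on }[-2\rho,2\rho].
\end{equation}
We set $R_0:=R(\cdot,0)$, which tends uniformly to $1$, and we introduce two error terms:
\[
\delta:=\omega_n-|A_0|\ge0,\qquad
J:=\bigl|\bigl(W\triangle(A_0\times\R)\bigr)\cap\{|y|\le M\rho^2\}\bigr| .
\]
Here $M$ is a constant, large enough for Lemmas~\ref{lem:volume} and~\ref{lem:test} below. By \eqref{eq:lip}, $J\le C\rho^5$.

We cut each half of $K'$ parallel to the corresponding face of $\Lambda$. For $0\le t\le a$, let
\[
A_t^\pm:=\{x:\ (x,\pm(t+\alpha\cdot x))\in W\},\qquad
\Delta(t):=2\omega_n(1-t^2)^{n/2}-|A_t^+|-|A_t^-| .
\]
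The points of $W$ that appear in this definition lie in $\Lambda$, and hence in $K'$. The radial function $R_t^\pm$ of $A_t^\pm$ satisfies $R_t^\pm(\theta)=R(\theta,\pm(t+R_t^\pm(\theta)\,\alpha\cdot\theta))$. By \eqref{eq:lip},
\[
R_t^\pm=R_0+O(\rho^2),\qquad R_t^\pm(\theta)=R(\theta,\pm y_t(\theta))+O(\rho^5),\qquad\text{where }y_t(\theta):=t+R_0(\theta)\,\alpha\cdot\theta .
\]
It follows that
\begin{equation}\label{eq:sections}
|A_t^\pm|=|A_0|+\int_{\Sp^{n-1}}R_0^{n-1}\bigl(R(\theta,\pm y_t(\theta))-R_0\bigr)\,d\theta+O(\rho^4).
\end{equation}

\begin{lemma}\label{lem:volume}
We have
\begin{equation}\label{eq:volK}
|K'|\le|S_a|-\int_0^a\Delta(t)\,dt+2J,
\end{equation}
and, for every $t\in[0,a]$,
\begin{align}
\Delta(t)&\ge2\delta-Ct^2-C\rho^4,\label{eq:delta}\\
\Delta(t)&\ge-C\bigl(|A_t^+|-|A_t^-|\bigr)^2-C\rho^5\ge-C\rho^4.\label{eq:BM}
\end{align}
\end{lemma}

\begin{proof}
By Fubini's theorem,
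\[
|K'\cap\{\pm y\ge0\}|=\int_0^a|A_t^\pm|\,dt+\int_{\R^n}\int_0^{\alpha\cdot x}\mathbf 1_W(x,\pm y)\,dy\,dx .
\]
If we replace $\mathbf 1_W(x,\pm y)$ by $\mathbf 1_{A_0}(x)$, the last integral changes by at most $J$ and becomes $\int_{A_0}\alpha\cdot x=0$. This proves \eqref{eq:volK}. By \eqref{eq:sections} and the concavity of $R(\theta,\cdot)$, we have $|A_t^+|+|A_t^-|\le2|A_0|+C\rho^4$, which proves \eqref{eq:delta}.

Let $x\in A_t^+$ and $x'\in A_t^-$. Since $D(K')\le2$,
\[
|x-x'|^2\le4-\bigl(2t+\alpha\cdot(x+x')\bigr)^2\le4(1-t^2)\bigl(1-k\cdot(x+x')\bigr),\qquad k:=\frac{t\alpha}{1-t^2}=O(\rho^3).
\]
We remove the last factor by an infinitesimal M\"obius transformation. The map $\Psi(x):=x+(k\cdot x)x-\frac12|x|^2k$ is injective on $2B^n$, has Jacobian $1+n\,k\cdot x+O(\rho^6)$, and satisfies
\[
|\Psi(x)-\Psi(x')|^2=|x-x'|^2\bigl(1+k\cdot(x+x')\bigr)+O(\rho^6).
\]
Thus $\Psi(A_t^+)-\Psi(A_t^-)$ lies in a ball of radius $2\sqrt{1-t^2}+C\rho^6$. Since $A_0$ has centroid $0$ and $R_t^\pm=R_0+O(\rho^2)$, we have $\int_{A_t^\pm}x=O(\rho^2)$, and so $|\Psi(A_t^\pm)|=|A_t^\pm|+O(\rho^5)$. The Brunn--Minkowski inequality for compact sets now yields
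\[
|A_t^+|^{1/n}+|A_t^-|^{1/n}\le2\omega_n^{1/n}\sqrt{1-t^2}+C\rho^5 .
\]
The first inequality in \eqref{eq:BM} follows by Taylor's formula. The second holds because $|A_t^\pm|=|A_0|+O(\rho^2)$.
\end{proof}

\subsection{A test set for the Cheeger problem}

Let $\|x\|:=|x|/R_0(x/|x|)$ be the gauge of $A_0$. By \eqref{eq:maxtilt}, we can choose $r_2\in(r_0,r_1)$ such that $\zeta(r_2)=w+o(\rho^2)$ and $\ell-p+\zeta(r_2)>0$ on $A_0$. By \eqref{eq:profile}, $1-r_2=o(\rho^3)$. We define the convex body
\[
E:=\{(x,y):\ \|x\|\le r_2,\ |y|\le\ell(x)-p+\zeta(\|x\|)\}\subset\Lambda .
\]
By \eqref{eq:zeta},
\begin{equation}\label{eq:height}
|y|\le C\Bigl(\rho^2+\sqrt{\rho(1-\|x\|)}\Bigr)\qquad\text{for every }(x,y)\in E .
\end{equation}
By \eqref{eq:lip},
\begin{equation}\label{eq:inside}
\{(x,y)\in\Lambda:\ \|x\|\le1-4\rho|y|\}\subset K' .
\end{equation}

\begin{lemma}\label{lem:test}
We have $|E\setminus K'|\le J$ and
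\[
\Phi(E)\ge2\omega_n(1-n\rho)(a-p)-\omega_n\rho|\alpha|^2-C\rho^2\delta-o(\rho^5).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:height} and \eqref{eq:inside}, a point of $E\setminus K'$ satisfies $|y|\le C(\rho^2+\rho\sqrt{|y|})$, and hence $|y|\le M\rho^2$. Such a point belongs to $(A_0\times\R)\setminus W$. This proves the first claim.

\medskip
\textbf{Step 1. The shape of $A_0$.}
Let $\eta:=R_0-1$. Since $A_0$ is convex and tends to $B^n$, we have $\eta\to0$ in $W^{1,\infty}$. We apply \ref{R3} to the dilate of $A_0$ of volume $\omega_n$ and use $P(A_0)\le n\omega_n$. This gives $\|\eta\|_{H^1}^2\le C\delta$. For $n=1$ the same bound holds, because $\eta=-\delta/2$. Expanding the volume and the centroid of $A_0$, we deduce that
\begin{equation}\label{eq:eta}
\int_{\Sp^{n-1}}\eta=O(\delta),\qquad\int_{\Sp^{n-1}}\eta\,\theta=O(\delta).
\end{equation}
The area element of $\partial A_0$ is $1+(n-1)\eta+O(\eta^2+|\nabla\eta|^2)$. The gradient $N=N(\theta)$ of the gauge satisfies $|N|^2=1-2\eta+O(\eta^2+|\nabla\eta|^2)$. Let $\langle\cdot\rangle$ denote the average with respect to $R_0^n\,d\theta$. Then
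\begin{equation}\label{eq:moments}
P(A_0)=n\omega_n+O(\delta),\qquad\int_{\partial A_0}x=O(\delta),\qquad\langle|N|^2\rangle=1+O(\delta),\qquad\langle N\rangle=0 .
\end{equation}
The last identity follows from $\int_{A_0}\nabla\|x\|\,dx=\int_{\partial A_0}\nu=0$.

\medskip
\textbf{Step 2. Comparison with a body of revolution.}
Let
\[
Z:=\{|x|\le r_2,\ |y|\le a-p+\zeta(|x|)\},\qquad\lambda:=|A_0|/\omega_n\le1 .
\]
Since $A_0$ has centroid $0$, we have $|E|=\lambda|Z|$. The lateral wall of $E$ has area
\[
2r_2^{n-1}\int_{\partial A_0}\bigl(a-p+\zeta(r_2)+r_2\,\alpha\cdot x\bigr).
\]
By \eqref{eq:moments}, this is $\lambda$ times the area of the wall of $Z$, up to $O(\rho^2\delta)$. The two graphs that bound $E$ have total area
\[
2n|A_0|\int_0^{r_2}\Bigl\langle\sqrt{1+|\zeta'(r)N+\alpha|^2}\Bigr\rangle\,r^{n-1}\,dr .
\]
By the concavity of the square root,
\[
\sqrt{1+|\zeta'N+\alpha|^2}\le\sqrt{1+\zeta'^2}+\frac{\zeta'^2(|N|^2-1)+2\zeta'N\cdot\alpha+|\alpha|^2}{2\sqrt{1+\zeta'^2}} .
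\]
By \eqref{eq:moments}, the average of the last fraction is at most $C\delta|\zeta'|+\frac12|\alpha|^2$. Since $\int|\zeta'|\le p$, we obtain $P(E)\le\lambda P(Z)+\omega_n|\alpha|^2+C\rho\delta$. Therefore
\[
\Phi(E)\ge\lambda\Phi(Z)-\omega_n\rho|\alpha|^2-C\rho^2\delta .
\]

\medskip
\textbf{Step 3. The value of $\Phi(Z)$.}
The bodies $Z$ and $\Ch\cap\{|x|\le r_2\}$ differ only by the height of the wall, so
\[
\Phi(Z)=\Phi(\Ch\cap\{|x|\le r_2\})+2\omega_n(r_2^n-n\rho\,r_2^{n-1})(a-p).
\]
By \eqref{eq:cut} and $\Phi(\Ch)=0$, the first term is at least $-C(1-r_2)\zeta(r_2)=-o(\rho^5)$. Since $a-p=O(\rho^2)$, the second term equals $2\omega_n(1-n\rho)(a-p)+o(\rho^5)$, and multiplying it by $\lambda$ changes it by $O(\rho^2\delta)$.
\end{proof}

\subsection{The cost of removing volume}

We split $K'\setminus K$ into its parts inside and outside the test set:
\[
X:=|(K'\setminus K)\cap E|,\qquad Y:=|(K'\setminus K)\setminus E| .
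\]
By convexity, $K$ cannot miss a part of $E$ without missing a part of the corners of $K'$ as well. The next lemma makes this quantitative. What matters is that its constant $m$ is larger than the constant $n$ of Lemma~\ref{lem:test}.

\begin{lemma}\label{lem:remove}
We have $Y\ge(m-o(1))\rho X-C\rho^{21/4}$.
\end{lemma}

\begin{proof}
For $\theta\in\Sp^{n-1}$, we work in the half-plane $\{(rR_0(\theta)\theta,y):r\ge0\}$, with coordinates $(r,y)$ and measure $r^{n-1}dr\,dy$. Let $X(\theta)$ and $Y(\theta)$ be the measures of the traces of the two sets above. Then $X$ and $Y$ are their integrals with respect to $R_0^n\,d\theta$. We shall prove that, uniformly in $\theta$,
\begin{equation}\label{eq:meridian}
Y(\theta)\ge(m-o(1))\rho X(\theta)-C\rho\bigl(q^+(0)+q^-(0)\bigr)-C\rho^{21/4}.
\end{equation}
This implies the lemma. Indeed, $E$, $K'$ and $\Lambda$ coincide over $\frac12B^n$, so $\int_{\frac12B^n}q^\pm\le X$. The nonnegative convex functions $q^\pm$ are therefore $CX$-Lipschitz on $\frac14B^n$. They vanish at $x^\pm=o(1)$, and so $q^\pm(0)=o(1)X$.

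\medskip
\textbf{Step 1. Reduction to almost full corners.}
Since $q^\pm=O(\rho^2)$ locally uniformly, we can choose $\eps=o(1)$, with $\eps\ge\sqrt\rho$, such that $X(\theta)\le\eps^3\rho$ for every $\theta$. If $Y(\theta)\ge m\eps^3\rho^2$, then \eqref{eq:meridian} holds. Assume the contrary. By \eqref{eq:height} and \eqref{eq:inside}, the two squares
\[
\tfrac12\eps\rho\le1-r\le\eps\rho,\qquad\tfrac12\eps\rho\le\rho-|y|\le\eps\rho
\]
lie in $K'\setminus E$. Each has measure larger than $Y(\theta)$, so each meets $K$. Since $u^\pm(0)=\rho+O(\rho^2)$, the convex body $K$ contains the rectangle $\{r\le1-\eps\rho,\ |y|\le(1-\eps)\rho\}$. Hence $q^\pm\le2\eps\rho$ for $r\le1-\eps\rho$.

Let $\bar r:=r_0+\rho\sqrt{8\eps}=1-\rho+o(\rho)$ and $I:=[\bar r,1-\eps\rho]$. By \eqref{eq:profile}, we have $p-\zeta\ge2\eps\rho$ on $I$, so the part of $E$ over $I$ is contained in $K$. Thus $X(\theta)\le X^++X^-+X^0$, where
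\[
X^\pm:=\int_0^{\bar r}q^\pm(r)\,r^{n-1}\,dr
\]
and $X^0$ is the measure of $(E\setminus K)\cap\{r>1-\eps\rho\}$.

\medskip
\textbf{Step 2. The faces.}
By convexity, $q^\pm(r)\le q^\pm(0)+q^\pm(\bar r)\,r/\bar r$ on $[0,\bar r]$, so that $X^\pm\le q^\pm(0)+q^\pm(\bar r)/m$. For $r\in I$, convexity also gives
\[
q^\pm(r)\ge q^\pm(\bar r)-q^\pm(0)\ge mX^\pm-(m+1)q^\pm(0).
\]
By \eqref{eq:inside}, $K'$ coincides with $\Lambda$ over $I$. Since $\int_Ir^{n-1}dr=(1-o(1))\rho$, the contribution of $I$ to $Y(\theta)$ is at least
\[
(m-o(1))\rho\,(X^++X^-)-C\rho\bigl(q^+(0)+q^-(0)\bigr).
\]

\medskip
\textbf{Step 3. The rim.}
It remains to show that either $X^0\le C\rho^{17/4}$, or the region $\{r>1-\eps\rho\}$ contributes at least $X^0$ to $Y(\theta)$. We may assume $X^0>0$. Let $\tau\le\eps\rho$ be the supremum of $1-r$ on $(E\setminus K)\cap\{r>1-\eps\rho\}$. By \eqref{eq:height}, we have $|y|\le y_1:=C(\rho^2+\sqrt{\rho\tau})$ on $E\cap\{r\ge1-\tau\}$. Hence $X^0\le2\tau y_1$, and the first alternative holds if $\tau\le\rho^{5/2}$.

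Suppose that $\tau>\rho^{5/2}$, and set $y_2:=\min\{\rho/2,\ \tau/(16\rho)\}$. Then $y_1/y_2\le C(\rho^{1/4}+\sqrt\eps)=o(1)$. Pick $(r_*,y_*)\in E\setminus K$ with $\tau/2\le1-r_*\le\tau$. One of the two vertical half-lines starting at this point misses $K$. By symmetry, we may assume that it is the upper one. Since $(0,y)\in K$ for $|y|\le\rho/2$, the rectangle
\[
\tau/4\le1-r\le\tau/2,\qquad y_1<y<y_2
\]
also misses $K$. It misses $E$, and it lies in $K'$ by \eqref{eq:inside}. Its measure is at least $\tau y_2/5\ge X^0$. This proves \eqref{eq:meridian}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
\textbf{Step 1. The main inequality.}
Since $\Phi(E\cap K)\le0$, inequality \eqref{eq:cut} gives $\Phi(E)\le|E\setminus K|\le X+J$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:a}
2\omega_n(1-n\rho)(a-p)\le X+J+\omega_n\rho|\alpha|^2+C\rho^2\delta+o(\rho^5).
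\end{equation}
The function $t\mapsto|S_t|$ is concave, so $|S_a|-|S_p|\le2\omega_n(1-p^2)^{n/2}(a-p)$. We multiply \eqref{eq:a} by
\[
\frac{(1-p^2)^{n/2}}{1-n\rho}=1+n\rho+O(\rho^2),
\]
and we combine the result with $|K|=|K'|-X-Y$, with \eqref{eq:volK} and with Lemma~\ref{lem:remove}. The total coefficient of $X$ is $(n-m+o(1))\rho\le-\rho/2$. Therefore
\begin{equation}\label{eq:master}
0\le|K|-V(\rho)\le\omega_n\rho|\alpha|^2-\int_0^a\Delta(t)\,dt-\frac\rho2X+C\rho^2\delta+CJ+o(\rho^5).
\end{equation}

\medskip
\textbf{Step 2. Proof of (i) and (ii).}
Let $L:=\int_0^a|\Delta(t)|\,dt$. By \eqref{eq:BM}, $L\le\int_0^a\Delta+C\rho^5$. Averaging \eqref{eq:delta} over $[0,\rho^{7/4}]$ gives $\delta\le\rho^{-7/4}L+C\rho^{7/2}$. Since $J$ and $\rho|\alpha|^2$ are $O(\rho^5)$, inequality \eqref{eq:master} yields $(1-C\rho^{1/4})L+\frac\rho2X\le C\rho^5$. Hence
\begin{equation}\label{eq:first}
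L\le C\rho^5,\qquad X\le C\rho^4,\qquad\delta\le C\rho^{13/4}.
\end{equation}
Now \eqref{eq:a} gives $a\le p+C\rho^4$, and $|S_p|\le|K'|\le|S_a|+C\rho^5$ gives $a\ge p-C\rho^5$. Together with \eqref{eq:maxtilt} and \eqref{eq:wp}, this proves (i). On every compact subset of $\{|x|<1\}$, the integral of $q^\pm$ is eventually at most $X$. Since $q^\pm$ is convex and nonnegative, (ii) follows.

\medskip
\textbf{Step 3. The rim of $K'$ is asymptotically spherical.}
To prove (iii), we have to improve two errors from $O(\rho^5)$ to $o(\rho^5)$. Set
\[
\psi_\theta(s):=\frac{R(\theta,\rho s)-R_0(\theta)}{\rho^2}\quad(|s|\le2),\qquad
\eps_\theta:=\max_{|s|\le1}\Bigl|\psi_\theta(s)+\frac{s^2}2\Bigr| .
\]
The functions $\psi_\theta$ are concave and $3$-Lipschitz, and vanish at $0$. We claim that
\begin{equation}\label{eq:round}
\int_{\Sp^{n-1}}\eps_\theta\,d\theta\longrightarrow0 .
\end{equation}

If $|s|,|s'|\le1-C\rho$, the points $(R(\theta,\rho s)\theta,\rho s)$ and $(-R(-\theta,\rho s')\theta,\rho s')$ belong to $K'$, so their distance is at most $2$. Using the Lipschitz bound for the remaining values, we get, for all $s,s'\in[-1,1]$,
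\begin{equation}\label{eq:pair}
\psi_\theta(s)+\psi_{-\theta}(s')+\frac{(s-s')^2}4\le e(\theta):=\frac{2-R_0(\theta)-R_0(-\theta)}{\rho^2}+C\rho .
\end{equation}
We have $e\ge0$, and $\int e\to0$ by \eqref{eq:eta} and \eqref{eq:first}. Next, \eqref{eq:sections} gives
\begin{equation}\label{eq:sections2}
|A_{\rho s}^\pm|=|A_0|+\rho^2\int_{\Sp^{n-1}}\psi_\theta(\pm s)\,d\theta+o(\rho^2),
\end{equation}
uniformly for $0\le s\le a/\rho$. Note that $1\le a/\rho\le1+C\rho$ by (i). Thus
\[
\rho^{-2}\Delta(\rho s)=-\int_{\Sp^{n-1}}\bigl(\psi_\theta(s)+\psi_{-\theta}(-s)+s^2\bigr)\,d\theta+o(1),
\]
and the integral on the right is even in $s$. Since $L=o(\rho^3)$, we obtain
\[
\int_{\Sp^{n-1}}\int_{-1}^1\bigl(e(\theta)-\psi_\theta(s)-\psi_{-\theta}(-s)-s^2\bigr)\,ds\,d\theta\longrightarrow0 .
\]
The integrand is nonnegative by \eqref{eq:pair}. So every subsequence has a further subsequence along which, for almost every $\theta$, both $e(\theta)$ and the inner integral tend to $0$. Fix such a $\theta$, and let $(\psi,\widetilde\psi)$ be a uniform limit point of $(\psi_\theta,\psi_{-\theta})$. Then
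\[
\psi(s)+\widetilde\psi(s')+\frac{(s-s')^2}4\le0\quad\text{on }[-1,1]^2,\qquad\text{with equality if }s'=-s .
\]
Differentiating in $s$ at these maximum points gives $\psi'(s)=-s$ almost everywhere, that is, $\psi(s)=-s^2/2$. Hence $\eps_\theta\to0$, and \eqref{eq:round} follows by dominated convergence.

\medskip
\textbf{Step 4. Proof of (iii).}
By \eqref{eq:round} and \eqref{eq:sections2}, $|A_t^+|-|A_t^-|=o(\rho^2)$ uniformly on $[0,a]$. So \eqref{eq:BM} gives $\int_0^a\Delta\ge-o(\rho^5)$.

Fix $b\in(0,\frac12)$. We have $|\psi_\theta|\le2b^2+\eps_\theta$ on $[-2b,2b]$. By concavity, the Lipschitz constant of $\psi_\theta$ on $[-b,b]$ is at most $4b+2\eps_\theta/b$. Consequently,
\[
J\le C\rho^3\int_{\Sp^{n-1}}\int_{|s|\le M\rho}|\psi_\theta(s)|\,ds\,d\theta\le C\rho^5\,(b+o(1)).
\]
As $b$ is arbitrary, $J=o(\rho^5)$. Finally, $\rho^2\delta=o(\rho^5)$ by \eqref{eq:first}. Inserting these three estimates in \eqref{eq:master} proves (iii).
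\end{proof}

%========================================================
\section{Proofs of Theorems \ref{thm:main} and \ref{thm:shape}: large diameters}\label{sec:end}
%========================================================

Assertion (i) of Theorem~\ref{thm:main} was proved in Section~\ref{sec:lower}. For the other assertions, we let $d\to+\infty$ along an arbitrary sequence, and we rescale all bodies by the factor $2/d$. They then have diameter $2$ and volume $(2/d)^m$. By Corollary~\ref{cor:slices}, there is a unique $\sigma$ with $V(\sigma)=(2/d)^m$. By \eqref{eq:wp},
\begin{equation}\label{eq:sigma}
\gsl(d)=\frac2{d\sigma},\qquad\sigma\sim\frac{2^{m-1}}{\omega_{m-1}\,d^m}.
\end{equation}

Let $K$ be a convex body with diameter $2$, volume $V(\sigma)$ and $h(K)\ge1/\sigma$. Then \eqref{eq:hyp} holds with $\rho:=1/h(K)\le\sigma$, and Proposition~\ref{prop:upper} gives
\[
0\le V(\sigma)-V(\rho)\le\omega_n\rho|\alpha|^2+o(\rho^5).
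\]
In particular $\rho\sim\sigma$. Since $V=V_0+O(\rho^6)$ and $V_0'(0)=2\omega_n$, we deduce that $\sigma-\rho\le\frac12\sigma|\alpha|^2+o(\sigma^5)$. Therefore
\begin{equation}\label{eq:final}
h(K)\le\frac1\sigma+\frac{|\alpha|^2}{2\sigma}+o(\sigma^3),\qquad|\alpha|\le\frac\pi4\sigma^2+o(\sigma^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(ii)} and \textnormal{(iii)}]
Let $\rho':=\sigma-\frac{\pi^2}{32}\sigma^5+C_1\sigma^6$. If the constant $C_1$ is large enough, Lemma~\ref{lem:thin} shows that the body given by Proposition~\ref{prop:lower} for $\rho'$ has volume larger than $V(\sigma)$. By Lemma~\ref{lem:contract}, $\frac d2\,g(d)\ge1/\rho'$. Combining this with \eqref{eq:final}, applied to a maximizer, we obtain
\begin{equation}\label{eq:g}
\frac d2\,g(d)=\frac1\sigma+\frac{\pi^2}{32}\sigma^3+o(\sigma^3).
\end{equation}
Together with \eqref{eq:sigma}, this proves (ii).

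Let $V_0^{-1}$ be the inverse near $0$ of the analytic function $V_0$ defined in \eqref{eq:p0}. By Lemma~\ref{lem:thin}, $\sigma=V_0^{-1}((2/d)^m)+O(\sigma^6)$. Hence
\begin{equation}\label{eq:expansion}
g(d)=\frac2d\Bigl(\frac1{\sigma_0}+\frac{\pi^2}{32}\sigma_0^3\Bigr)+o\bigl(d^{-3m-1}\bigr),\qquad\sigma_0:=V_0^{-1}\bigl((2/d)^m\bigr).
\end{equation}
The expression in parentheses is a Laurent series in $d^{-m}$. By \eqref{eq:wp}, it begins with $2\omega_n(d/2)^m+n\pi/4$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
(i) For a maximizer, \eqref{eq:final} and \eqref{eq:g} force $|\alpha|\sim\frac\pi4\rho^2$. After a horizontal isometry, $\alpha$ is a positive multiple of $e_1$. The assertion follows from Proposition~\ref{prop:upper} and \eqref{eq:wp}.

\medskip
(ii) Slices are centrally symmetric, so $\gsym\ge\gsl$. By \eqref{eq:final}, it suffices to prove that $\alpha=O(\rho^4)$ whenever the bodies $K$ in \eqref{eq:hyp} have one of the stated symmetries.

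Let $\nu_\pm:=(-\alpha,\pm1)/\sqrt{1+|\alpha|^2}$. By Proposition~\ref{prop:upper}(ii) and the concavity of $u^\pm$, the outer unit normals of $K$ over $\frac12B^n$ are $\nu_++O(\rho^4)$ on the upper graph and $\nu_-+O(\rho^4)$ on the lower graph. An isometry of $K$ fixes its circumcenter, which tends to $0$. It therefore maps the points $(0,\pm u^\pm(0))$ to boundary points over $\frac12B^n$. So its linear part either fixes or exchanges $\nu_+$ and $\nu_-$, up to $O(\rho^4)$, and it moves the horizontal vector $\xi:=\nu_++\nu_-$ by $O(\rho^4)$.

Averaging over the compact group of isometries of $K$, we find a vector $\bar\xi=\xi+O(\rho^4)$ fixed by all their linear parts. If $K$ is centrally symmetric, then $\bar\xi=0$. If $K$ is a body of revolution, then $\bar\xi$ is parallel to its axis. When $m\ge3$, this axis tends to the vertical one, which is the only axis of revolution of the limit $B^n\times\{0\}$. Since $\xi$ is horizontal, we get $\xi=O(\rho^4)$ in both cases, and hence $\alpha=O(\rho^4)$.

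The last sentence of the theorem now follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}
The restriction to $m\ge3$ for bodies of revolution is necessary. The body of Proposition~\ref{prop:lower} is symmetric with respect to $\{y=0\}$. In the plane it is therefore a body of revolution about the horizontal axis, and it achieves the full gain of Theorem~\ref{thm:main}(ii).
\end{remark}

\end{document}
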